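# Slope Independent Robust Stability of Single Mode Quantum Systems with a Nonlinear Coupling Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sector bound on a smooth nonlinear perturbation of the coupling operator guarantees robust mean square stability, however large the finite bounds on its derivatives may be. For a stable single mode linear nominal system and a sector without offset, we give a necessary and sufficient condition. For a resonant cavity with coupling operator $q+ip+f(q)$ and $|f(q)|\le |q|/\gamma$, the condition is $\gamma\ge 3$. Linear perturbations and the classical nonlinear model need only $\gamma>1$. For every $\gamma$ in between, some admissible $f$ makes the mean photon number grow exponentially from the vacuum. The threshold comes from an exact stability test involving the lowest eigenvalue of a Schrödinger operator. For any number of modes, we show that no sector suffices if two static gains of the nominal system are non-zero.

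## I. Introduction

The classical circle criterion certifies stability of a Lur'e system from a sector bound, with no restriction on the slope of the nonlinearity; e.g., see [1]. Petersen, Ugrinovskii and James [2] obtained a quantum counterpart for linear systems whose coupling operator is perturbed by a function $f(\zeta)$ of a system variable. They assume

$$|f(\zeta)|^2\le \frac{|\zeta|^2}{\gamma^2}+\delta_1,\qquad |f'(\zeta)|^2\le\delta_2,\qquad |f''(\zeta)|^2\le\delta_3, \tag{1}$$

and their bounded real test restricts $\delta_2$ as well as $\gamma$. This raises a question: *which sectors give robust stability for every value of the slope bound?*

Sufficient conditions for robust stability are also known for Hamiltonian perturbations [3]–[5] and dynamic uncertainties [6], building on the dissipation theory of [7]. Closed moment equations for certain quadratic couplings are given in [8]. We know of no earlier exact result for the class (1).

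We answer the question for all stable single mode nominal systems when $\delta_1=0$ (Theorem 4). For a resonant cavity, where the test of [2] requires $\delta_2<1$, every finite slope is allowed exactly when $\gamma\ge3$. The classical model of the same cavity is stable for all $\gamma>1$. Hence the analogue of Aizerman's conjecture, that linear perturbations determine the stable sector, is true for the classical cavity and false for the quantum one. The offset $\delta_1$, which does not enter the test of [2], can also decide stability.

For real $f$, the cavity generator is the Witten Lindbladian used for sampling by Leng, Ding, Chen and Lin [9]. Becker and Zworski [10] studied its optimal relaxation rate in one dimension. We therefore do not claim convergence of the state as new. Our concern is the energy, which can diverge while the state converges. Expressing a moment growth rate as a principal eigenvalue is a standard idea for classical stochastic systems [11], and Theorem 2 uses the classical Liénard change of variables.

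Section II defines the systems and the stability notions. Section III gives a necessary condition for any number of modes. Section IV derives stability tests for a single mode, and Section V uses them to answer the question above. Section VI treats the resonant cavity, and Section VII concludes.

## II. Quantum Systems

Let $x=(q_1,p_1,\dots,q_n,p_n)^T$ satisfy $[x_j,x_l]=i\Theta_{jl}$, where $\Theta$ is block diagonal with blocks $\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. We study systems $(S,L,H)$ with

$$S=I,\qquad H=\tfrac12x^TMx,\qquad L=Nx+f(\zeta),\qquad \zeta=Ex .$$

Here $M$ is real symmetric, $N$ is a complex row vector and $E\neq0$ is a real row vector. Complex $E$ is allowed in [2]. However, unless $E$ is a multiple of a real vector, the spectrum of $\zeta$ is the whole plane, and an entire function with bounded derivative is affine.

Fix finite constants $\gamma,\delta_2,\delta_3>0$ and $\delta_1\ge0$. The set $\mathcal W$ consists of the smooth functions $f:\mathbb R\to\mathbb C$ which satisfy (1) and have every derivative of positive order bounded. No uniform bound is imposed on derivatives beyond the second. All our destabilizing functions are entire, so they are also power series as in [2]. We write

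$$r=\sqrt{\delta_2},\qquad \nu=\min\{1/\gamma,\,r\},$$

so that $|f(\zeta)|\le\nu|\zeta|+\sqrt{\delta_1}$ for $f\in\mathcal W$.

The generator is

$$\mathcal G(X)=i[H,X]+\mathcal L(X),\qquad \mathcal L(X)=\tfrac12L^*[X,L]+\tfrac12[L^*,X]L,$$

and it obeys

$$\mathcal G(XY)=\mathcal G(X)Y+X\mathcal G(Y)+[L^*,X][Y,L]. \tag{2}$$

States evolve by $\dot\rho_t=\mathcal G_*(\rho_t)$, where $\mathcal G_*$ is the predual of $\mathcal G$, and $\langle X\rangle_t=\operatorname{Tr}(X\rho_t)$. Operator identities and inequalities are understood on Schwartz functions.

**Definition 1** (see [2]). The system is *robustly mean square stable* if there are $c_1,c_2>0$ and $c_3\ge0$ such that, for all $f\in\mathcal W$ and all initial states,

$$\langle x^Tx\rangle_t\le c_1e^{-c_2t}\langle x^Tx\rangle_0+c_3\qquad\forall t\ge0. \tag{3}$$

**Definition 2.** Given $\gamma$ and $\delta_1$, the system is *stable independently of slope* if it is robustly mean square stable for every choice of $\delta_2,\delta_3>0$. The constants in (3) may depend on this choice.

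Since we will prove instability as well as stability, we first justify the moment equations by a standard truncation argument. Let $\mathcal N=1+x^Tx$. A state is *regular* if $\operatorname{Tr}(\mathcal N^j\rho)<\infty$ for all $j$. Coherent, Fock and thermal states are regular. An operator is *admissible* if it is a polynomial in $x$ and in smooth functions of $\zeta$ whose derivatives are polynomially bounded.

**Lemma 1.** *For $f\in\mathcal W$ and regular $\rho_0$, the master equation has a unique solution among states for which every $\langle\mathcal N^j\rangle_t$ is locally bounded. It satisfies $\frac{d}{dt}\langle X\rangle_t=\langle\mathcal G(X)\rangle_t$ for admissible $X$. The evolution extends to all states as a trace norm contraction.*

*Proof:* Put $\|\psi\|_j=\|\mathcal N^{j/2}\psi\|$ for $j\in\mathbb Z$. Say that an operator has order $l$ if it is a polynomial of degree at most $l$ in $x$ whose coefficients are functions of $\zeta$, bounded together with all their derivatives. Such an operator is bounded from $\|\cdot\|_{j+l}$ to $\|\cdot\|_j$. Both $L$ and $[\mathcal N,L]$ have order one. Hence $[\mathcal N^j,L]$ has order $2j-1$, while $[\mathcal N^j,H]$ has order $2j$.

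Let $\Pi_K$ be the spectral projection of $\mathcal N$ onto $[0,K]$. Let $\mathcal G_K$ be the bounded generator defined by $\Pi_KH\Pi_K$ and $\Pi_KL\Pi_K$. Since

$$|\langle L\psi,\Pi_K[\mathcal N^j,L]\psi\rangle|\le\|L\psi\|_{j-1}\|[\mathcal N^j,L]\psi\|_{1-j}\le C_j\|\psi\|_j^2,$$

we have $\mathcal G_K(\mathcal N^j)\le C_j'\mathcal N^j$. Thus the truncated solutions have moments which are locally bounded in $t$, uniformly in $K$.

The bound $\|(1-\Pi_K)\psi\|_j\le K^{-1/2}\|\psi\|_{j+1}$ shows that $(\mathcal G_*-\mathcal G_{K*})\rho$ has trace norm at most $CK^{-1/2}\operatorname{Tr}(\mathcal N^3\rho)$. The truncated evolutions are contractions. By Duhamel's formula, the truncated solutions are therefore Cauchy in trace norm, and any solution with locally bounded moments equals their limit. The uniform bounds on higher moments give convergence with every weight $\mathcal N^j$. Hence the limit solves the master equation and the moment equations. Finally, regular states are dense. $\Box$

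The next lemma is a form of Lemma 3.4 of [7].

**Lemma 2.** *Suppose that for each $f\in\mathcal W$ there is a symmetric admissible $V$ with*

$$C^{-1}x^Tx-C\le V\le C\mathcal N,\qquad \mathcal G(V)\le C-C^{-1}x^Tx,$$

*where $C>0$ is independent of $f$. Then the system is robustly mean square stable.*

*Proof:* We have $\mathcal G(V)\le C+C^{-1}-C^{-2}V$, so Gronwall's inequality gives (3) for regular states. For other states, apply this to the normalized truncations $\Pi_K\rho_0\Pi_K$ and use lower semicontinuity of $\rho\mapsto\operatorname{Tr}(x^Tx\rho)$. $\Box$

## III. A Necessary Condition for Robust Stability

From $[x,L]=i\Theta(N+f'(\zeta)E)^T$ we obtain

$$\mathcal G(x)=\Theta Mx+\frac{1}{2i}\Theta\Big[(N+f'E)^\dagger L-(N+f'E)^TL^*\Big]+b\,f''(\zeta), \tag{4}$$

where the constant vector $b$ arises from moving $L^*$ past $f'(\zeta)$. For $\sigma,\tau\in\mathbb C$, define

$$F(\sigma,\tau)=\Theta M+\Theta\operatorname{Im}\big[(N+\tau E)^\dagger(N+\sigma E)\big].$$

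The nominal drift matrix is $F=F(0,0)$. **We assume throughout that $F$ is Hurwitz.** Dropping the last term of (4) and treating $x$ as a real vector gives the *classical model*

$$\dot x=F\big(f(\zeta)/\zeta,\,f'(\zeta)\big)\,x .$$

**Theorem 1.** *Suppose the system is robustly mean square stable. Then:*

1. *$F(\sigma,\sigma)$ is Hurwitz for $|\sigma|\le\nu$.*
2. *If $|\sigma|<\nu$ and $|\tau|\le r$, no $\xi\in\mathbb R^{2n}$ satisfies $F(\sigma,\tau)\xi=0$ and $E\xi=1$.*

*Proof:* For $f(\zeta)=\sigma\zeta$, the mean of $x$ evolves by $e^{F(\sigma,\sigma)t}$. Applying (3) to coherent states of large amplitude gives $\|e^{F(\sigma,\sigma)t}\|^2\le c_1e^{-c_2t}$. This proves the first claim.

Suppose the second claim fails. For small $\eta>0$, put

$$J(\zeta)=\int_0^\zeta e^{-(y-1)^2/\eta^2}dy,\qquad \tilde\sigma=\frac{\sigma-\tau J(1)}{1-J(1)},\qquad f_1(\zeta)=\tilde\sigma\zeta+(\tau-\tilde\sigma)J(\zeta).$$

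Then $f_1(1)=\sigma$ and $f_1'(1)=\tau$. Also, $f_1'$ takes values in the segment joining $\tilde\sigma$ to $\tau$. As $\eta\to0$, we have $\tilde\sigma\to\sigma$ and $\sup|J(\zeta)/\zeta|\to0$. We can therefore fix $\eta$ so that $|f_1(\zeta)|\le\nu|\zeta|$ and $|f_1'|\le r$. The functions $f_R(\zeta)=Rf_1(\zeta/R)$ satisfy $|f_R''|\le C/R$, and so belong to $\mathcal W$ for large $R$.

Take $f=f_R$, and set $z=x-R\xi$ and $\ell=R(N+\sigma E)\xi$. With constants independent of $R$,

$$L-\ell=Nz+f_R(\zeta)-f_R(R),$$

$$|f_R(\zeta)-f_R(R)|\le r|Ez|,\qquad |\ell|\,|f_R'(\zeta)-\tau|\le C|Ez| .$$

Subtracting $RF(\sigma,\tau)\xi=0$ from (4) now gives

$$\|\mathcal G(z_j)\psi\|\le C\Big(\|\psi\|+\sum_l\|z_l\psi\|\Big).$$

The commutators $[z_j,L]$ are uniformly bounded, so (2) yields $\mathcal G(z^Tz)\le C(1+z^Tz)$.

Start from the coherent state with mean $R\xi$. For each fixed $t$, the quantity $\langle z^Tz\rangle_t$ is bounded as $R\to\infty$. Hence $R^{-2}\langle x^Tx\rangle_t\to|\xi|^2$. Then (3) implies $1\le c_1e^{-c_2t}$ for all $t$, which is impossible. $\Box$

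Let $\xi_0=F^{-1}\Theta E^T$. Up to sign, $E\xi_0$ and $N\xi_0$ are the static gains from a force coupled to $\zeta$ to the variables $\zeta$ and $Nx$.

**Corollary 1.** *If $E\xi_0\ne0$ and $N\xi_0\neq0$, then robust mean square stability requires $\delta_2<|N\xi_0|^{-2}$, whatever the values of $\gamma,\delta_1,\delta_3$. In particular, no sector gives stability independently of slope.*

*Proof:* We have $F(0,\tau)\xi_0=\big(1+\operatorname{Im}(\bar\tau N\xi_0)\big)\Theta E^T$. This vanishes for some $\tau$ with $|\tau|=|N\xi_0|^{-1}$. Apply Theorem 1 with $\xi=\xi_0/(E\xi_0)$. $\Box$

## IV. The Case of a Single Mode

From now on, $n=1$. A linear symplectic change of variables gives $\zeta=q$. Multiplying $L$ by a phase gives $Nx=(n_1+in_2)q+in_3p$ with real $n_j$ and $n_3\ge0$. Since $\operatorname{Tr}F=-2n_1n_3<0$, both $n_1$ and $n_3$ are positive. A shear of $p$ removes $n_2$, a squeeze makes $n_1=n_3$, and a change of time unit makes both equal to one. The scale factors are absorbed into $f$ and the constants in (1). Thus there is no loss of generality in taking

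$$L=q+ip+f(q),\qquad H=\tfrac12\big(mp^2+kq^2+\epsilon(qp+pq)\big). \tag{5}$$

We write $W=q+f(q)=U+iv$ with $U,v$ real, and $X\circ Y=\frac12(XY+YX)$. Direct calculation gives

$$\mathcal G(\phi(q))=\phi'\circ(mp+\epsilon q-U)+\tfrac12\phi'', \tag{6}$$

$$\mathcal G(p)=-kq-(\epsilon+U')\circ p+Uv'-U'v-\tfrac12v''. \tag{7}$$

With $1+\sigma=s_1+is_2$ and $1+\tau=d_1+id_2$,

$$F(\sigma,\tau)=\begin{bmatrix}\epsilon-s_1&m\\-k-d_1s_2+d_2s_1&-\epsilon-d_1\end{bmatrix}. \tag{8}$$

In this section, $C$ and $c$ are positive constants which may change between occurrences but do not depend on $f\in\mathcal W$.

### A. The case $m\neq0$

Here Theorem 1 is exact, apart from the boundary $|\sigma|=\nu$.

**Theorem 2.** *Let $m\ne0$. The system (5) is robustly mean square stable if $\nu<1$ and $\det F(\sigma,\tau)>0$ for all $|\sigma|\le\nu$, $|\tau|\le r$. Conversely, robust mean square stability implies $\nu<1$ and $\det F(\sigma,\tau)>0$ for all $|\sigma|<\nu$, $|\tau|\le r$.*

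*Proof:* Suppose the system is robustly mean square stable. Since $F(-1,-1)$ has zero trace, Theorem 1 gives $\nu<1$. By the first row of (8), a non-zero null vector of $F(\sigma,\tau)$ has non-zero first component. Hence the determinant does not vanish for $|\sigma|<\nu$, $|\tau|\le r$. It is positive there because $\det F>0$.

For sufficiency, put $y=mp+\epsilon q+U$. Define $P(q)$ by $P(0)=0$ and

$$P'=mkq+(U-\epsilon q)(U'+\epsilon)+m(U'v-Uv').$$

For $q\neq0$, this equals $q\det F(f/q,f')$. Since $|f/q|\le\nu+\sqrt{\delta_1}/|q|$, compactness gives $P'/q\ge c$ and $U/q\ge c$ for $|q|\ge C$. Also, $|P'|+|P''|\le C(1+|q|)$. By (6) and (7),

$$\mathcal G(q)=y-2U,\qquad \mathcal G(y)=-P'+\tfrac12(U''-mv''),$$

$$\mathcal G(P)=P'\circ(y-2U)+\tfrac12P''.$$

Let $V=\frac12y^2+P-\theta\,q\circ y$ with $0<\theta\le1$. The operators $[q,L]$ and $[y,L]$ are bounded functions of $q$. Thus (2) gives

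$$\mathcal G(V)=-2UP'+\theta qP'-\theta y^2+2\theta\,U\circ y+e_1(q)\circ y+e_2(q),$$

where $|e_1|\le C$ and $|e_2|\le C(1+|q|)$. Now use $UP'\ge cq^2-C$ and $2U\circ y\le\frac12y^2+2U^2$. For a sufficiently small fixed $\theta$, we get

$$\mathcal G(V)\le C-c(q^2+y^2),\qquad c(q^2+y^2)-C\le V\le C(1+q^2+y^2).$$

Since $m\ne0$, the forms $1+q^2+y^2$ and $\mathcal N$ are uniformly equivalent. Lemma 2 completes the proof. $\Box$

For example, let $H=\frac12mp^2$ and $1/\gamma=r<1$. Every linear perturbation is stable. However,

$$\det F(\sigma,\tau)=s_1d_1\big[1+m(s_2/s_1-d_2/d_1)\big],$$

and each ratio has extreme values $\pm r/\sqrt{1-r^2}$. The nonlinear stability radius is therefore $(1+4m^2)^{-1/2}$.

### B. The case $m=0$

This case contains the resonant cavity and the degenerate parametric amplifier with $q$ a principal quadrature. The Hurwitz condition is $|\epsilon|<1$. Define

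$$B(q)=(1-\epsilon)q+\operatorname{Re}f(q),\qquad \mathcal H_f=\frac12\Big(-\frac{d^2}{dq^2}+B^2+3B'\Big)+4\epsilon .$$

If $\nu<1-|\epsilon|$, the potential tends to infinity, so $\mathcal H_f$ has a lowest eigenvalue $\lambda(f)$ on $L^2(\mathbb R)$.

**Theorem 3.** *Let $m=0$. The system (5) is robustly mean square stable if and only if*

$$\nu<1-|\epsilon|\qquad\text{and}\qquad\inf_{f\in\mathcal W}\lambda(f)>0 .$$

The proof uses Lyapunov operators of the form $L^*g(q)L$ and rests on two lemmas. Put $\Phi(q)=\int_0^qB$ and

$$\mathcal Ag=\tfrac12g''-Bg'-(2B'+4\epsilon)g .$$

Differentiation shows that

$$\mathcal A(e^\Phi\phi)=-e^\Phi\mathcal H_f\phi. \tag{9}$$

**Lemma 3.** *Let $m=0$ and $h=\epsilon(W+qW')-ikq$. For real admissible $g(q)$,*

$$\mathcal G(L^*gL)=L^*(\mathcal Ag)L+L^*gh+\bar hgL. \tag{10}$$

*Proof:* Since $LL^*=L^*L+2U'$,

$$\mathcal L(L^*gL)=L^*\big(L^*gL-\tfrac12LL^*g-\tfrac12gLL^*\big)L=L^*\big(\mathcal L(g)-2U'g\big)L .$$

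Here $\mathcal L(g)=\frac12g''-Ug'$. Also, $i[H,g]=\epsilon qg'$ and $i[H,L]=-\epsilon L+h$. Adding these contributions and using $U=B+\epsilon q$ gives (10). $\Box$

The ground state of $\mathcal H_f$ need not give a weight $g$ which is bounded away from zero. The next lemma supplies such a weight.

**Lemma 4.** *Let $\nu<1-|\epsilon|$, and let $\Lambda,\omega$ be real with $\omega<\min\{\Lambda,\,2(1+\epsilon-\nu)\}$. For every $f\in\mathcal W$ with $\lambda(f)\ge\Lambda$, there is an admissible $g(q)$ with*

$$C^{-1}\le g\le C,\qquad \mathcal Ag\le-\omega g .$$

*The constant $C$ is independent of $f$ and $\delta_3$.*

*Proof:* We first construct a weight which works for large $|q|$. We have $|B'|\le C$, and there is a uniform $R_0\ge1$ such that $c\le B/q\le C$ for $|q|\ge R_0$. For $\pm q\ge R_0$, set

$$w(q)=-4\int_q^{\pm\infty}e^{2\Phi(q)-2\Phi(y)}\Big(B'(y)-\frac{B(y)}y\Big)dy .$$

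The exponential is at most $e^{-c(y^2-q^2)}$, so $|w|\le C/|q|$. Moreover,

$$\tfrac12w'-Bw=2B'-2B/q. \tag{11}$$

Hence $|w'|\le C$ and

$$w=\Big(\frac{w}{2B}-2\log\frac Bq\Big)'+\frac{wB'}{2B^2}.$$

The expression in parentheses is bounded, and the last term is $O(|q|^{-3})$. Thus the integrals $\int_{\pm R_0}^q w$ are uniformly bounded.

Let $\chi$ be a fixed smooth cutoff which vanishes for $|q|\le R_0$ and equals one for $|q|\ge R_0+1$. Then $g_0=\exp\int_0^q\chi w$ lies between two positive constants. For $|q|\ge R_0+1$, equation (11) gives

$$\frac{\mathcal Ag_0}{g_0}=-\frac{2B}q-4\epsilon+\frac{w^2}2\le-2(1+\epsilon-\nu)+\frac C{|q|}.$$

So there is a uniform $R_1$ such that $(\mathcal A+\omega)g_0<0$ for $|q|\ge R_1$. Choose a smooth $\chi_1\ge0$, independent of $f$ and supported in $|q|\le R_1+1$, with $(\mathcal A+\omega)g_0\le\chi_1$.

We now correct $g_0$. For $K>R_1+1$, solve

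$$(\mathcal H_f-\omega)\phi_K=e^{-\Phi}\chi_1\quad\text{on }(-K,K),\qquad\phi_K(\pm K)=0 .$$

The form of $\mathcal H_f-\omega$ is bounded below by $\Lambda-\omega>0$. Hence the solution exists and $\|\phi_K\|\le C$. Testing against its negative part gives $\phi_K\ge0$. The potential is uniformly bounded below, so testing against $\phi_K$ gives $\|\phi_K'\|\le C$. Therefore $\sup\phi_K\le C$.

By (9), $g_K=e^\Phi\phi_K$ satisfies $(\mathcal A+\omega)g_K=-\chi_1$. Also, $g_K\le Cg_0$ for $|q|\le R_1+1$. On the two remaining intervals, $g_K/g_0$ solves a homogeneous second order equation with leading coefficient $\frac12$ and zeroth order coefficient $(\mathcal A+\omega)g_0/g_0<0$. It has no positive interior maximum there, so $g_K\le Cg_0$ throughout.

As $K\to\infty$, a subsequence converges locally to a smooth $g_\infty$ with $0\le g_\infty\le C$ and $(\mathcal A+\omega)g_\infty=-\chi_1$. Then $g=g_0+g_\infty$ satisfies the required inequalities.

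Finally, the differential equation and interpolation on intervals of length $c/(1+|q|)$ give $g_\infty'=O(1+|q|)$. Differentiating that equation and (11) shows that all derivatives of $g$ are polynomially bounded. $\Box$

*Proof of Theorem 3.* Suppose the two conditions hold. Take $g$ from Lemma 4 with $\Lambda=\inf\lambda(f)$ and some $\omega>0$. For every $\eta>0$,

$$\pm(L^*gh+\bar hgL)\le\eta L^*gL+\eta^{-1}g|h|^2. \tag{12}$$

Since $|h|\le C(1+|q|)$, equations (10), (12) and (6) give

$$\mathcal G(L^*gL)\le-\tfrac\omega2L^*gL+C(1+q^2),\qquad \mathcal G(q^2)=1-2qB\le C-cq^2 .$$

The forms $1+q^2+L^*gL$ and $\mathcal N$ are uniformly equivalent. Hence Lemma 2 applies to $V=L^*gL+Aq^2$ for a large constant $A$.

Conversely, suppose (3) holds. Theorem 1 and (8) give $\nu<1-|\epsilon|$. Fix $f\in\mathcal W$ and a bounded open interval $I$. Let $\lambda_I$ be the lowest Dirichlet eigenvalue of $\mathcal H_f$ on $I$, with eigenfunction $\phi>0$. Put $g=e^\Phi\phi$ on $I$ and $g=0$ elsewhere. The derivative $g'$ jumps upwards at both endpoints, so $\mathcal Ag\ge-\lambda_Ig$ as distributions.

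For a regular state, the diagonal of the kernel of $L\rho_tL^*$ is a non-negative Schwartz function. By mollification, the moment equation given by (10) therefore holds for this $g$. Using (12), $Z(t)=\langle L^*gL\rangle_t$ satisfies

$$\dot Z\ge-(\lambda_I+\eta)Z-\eta^{-1}\sup(g|h|^2). \tag{13}$$

Take the initial vector $e^{iRq}\psi$, where $\psi\in C_c^\infty(I)$ has norm one. Then

$$Z(0)=R^2\int g|\psi|^2+O(R),\qquad \langle x^Tx\rangle_0=R^2+O(R).$$

Also, $Z(t)\le C(\sup g)\langle\mathcal N\rangle_t$. Integrating (13), using (3) and letting $R\to\infty$ gives

$$e^{-(\lambda_I+\eta)t}\int g|\psi|^2\le C(\sup g)\,c_1e^{-c_2t}\qquad\forall t\ge0 .$$

Thus $\lambda_I+\eta\ge c_2$. Letting $\eta\to0$ and $I\uparrow\mathbb R$ gives $\lambda(f)\ge c_2$. $\Box$

## V. Stability Independent of the Slope Bound

We can now state the main result.

**Theorem 4.** *Let $\delta_1=0$. The single mode system (5), with $F$ Hurwitz, is stable independently of slope if and only if*

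$$m=0,\qquad\gamma(1+\epsilon)>1,\qquad\gamma(1-\epsilon)\ge3 .$$

To prove it, we remove the derivative of $f$ from the eigenvalue problem. Integration by parts shows that $2\lambda(f)$ is the minimum of $Q_B[\phi]/\|\phi\|^2$, where

$$Q_B[\phi]=\int\big(\phi'^2+B^2\phi^2-6B\phi\phi'+8\epsilon\phi^2\big)dq .$$

The minimum is over real $\phi\neq0$ with $\phi,\phi',q\phi\in L^2$. This expression also makes sense for discontinuous $B$ of linear growth.

**Lemma 5.** *For every real $\alpha$,*

$$Q_B[\phi]=\int\big(\phi'-(3B-4\alpha q)\phi\big)^2dq+\int\big[4\alpha+8\epsilon+8(B-\alpha q)(2\alpha q-B)\big]\phi^2dq. \tag{14}$$

*Proof:* Expand the square. Then use $\int8\alpha q\phi\phi'=-4\alpha\int\phi^2$ and

$$(3B-4\alpha q)^2+8(B-\alpha q)(2\alpha q-B)=B^2. \qquad\Box$$

*Proof of Theorem 4.* Put $\alpha=1-\epsilon-1/\gamma$ and $\beta=1-\epsilon+1/\gamma$. The sector bound gives $\alpha\le B/q\le\beta$. The condition $\gamma(1-\epsilon)\ge3$ is equivalent to $\beta\le2\alpha$.

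Suppose the three conditions hold. Then $\nu\le1/\gamma<1-|\epsilon|$ and $(B-\alpha q)(2\alpha q-B)\ge0$. By (14),

$$\lambda(f)\ge2\alpha+4\epsilon=2(1+\epsilon-1/\gamma)>0 .$$

Thus Theorem 3 applies for all $\delta_2$ and $\delta_3$.

Conversely, suppose the system is stable independently of slope. By (8), $\xi_0=(m,\,1-\epsilon)^T/\det F$. Since $E=(1,0)$ and $N=(1,i)$, Corollary 1 forces $m=0$. Theorem 3 with $\delta_2\ge\gamma^{-2}$ then gives $1/\gamma<1-|\epsilon|$. In particular, $\gamma(1+\epsilon)>1$ and $\alpha>0$.

It remains to exclude $\beta>2\alpha$. Consider the odd function

$$f_0(q)=\gamma^{-1}q\operatorname{sgn}(R-|q|).$$

The corresponding $B$ equals $\beta q$ for $|q|<R$ and $\alpha q$ for $|q|>R$. Let $\phi(q)=\psi(R(q-R))$, where $\psi(z)=e^{\beta z}$ for $z<0$ and $\psi(z)=e^{-\alpha z}$ for $z\ge0$. Changing variables and using dominated convergence,

$$\lim_{R\to\infty}\frac{Q_B[\phi]}R=-4\beta^2\int_{-\infty}^0e^{2\beta z}dz+8\alpha^2\int_0^\infty e^{-2\alpha z}dz=4\alpha-2\beta<0 .$$

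Fix $R$ with $Q_B[\phi]<0$.

Let $G_\eta$ be the centred Gaussian density of variance $\eta^2$, and put $f=G_\eta*f_0$. This function is entire. Its derivatives of positive order are bounded on $\mathbb R$, because $f_0+q/\gamma$ is bounded. For $q>0$,

$$f(q)=\int_0^\infty\big(G_\eta(q-y)-G_\eta(q+y)\big)f_0(y)\,dy .$$

The kernel is positive and maps the function $y$ to $q$. Since $f$ is odd, it follows that $|f(q)|\le|q|/\gamma$ everywhere.

By dominated convergence, $Q_B[\phi]$ remains negative for small $\eta$. Hence $\lambda(f)<0$, and $f\in\mathcal W$ for sufficiently large $\delta_2,\delta_3$. This contradicts Theorem 3. $\Box$

## VI. The Case of a Resonant Cavity

Let $H=0$. Then $L=\sqrt2\,a+f(q)$, where $a$ is the annihilation operator. The test of [2] requires $\delta_2<1$ here, since one entry of its scaled transfer function has modulus greater than $\sqrt{\delta_2}$ at zero frequency.

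With $\tilde p=p+v(q)$, the classical model is

$$\dot q=-U(q),\qquad \dot{\tilde p}=-U'(q)\tilde p .$$

Suppose $\delta_1=0$ and $\gamma>1$, so that $1-1/\gamma\le U/q\le1+1/\gamma$. For $q\neq0$, the ratio $\tilde p/U(q)$ is conserved. On $q=0$, we have $U'(0)\ge1-1/\gamma$. Therefore

$$|x(t)|\le C_\gamma e^{-(1-1/\gamma)t}|x(0)|$$

for every $f$ in the sector, regardless of slope. The next two theorems describe the quantum system.

**Theorem 5.** *Let $H=0$ in (5). The system is stable independently of slope if $\gamma\ge3$ and $\delta_1<1/3$. In each of the following cases, for sufficiently large $\delta_2$ and $\delta_3$, the set $\mathcal W$ contains an entire function, real on $\mathbb R$, with $\lambda(f)<0$:*

1. *$1<\gamma<3$ and $\delta_1=0$;*
2. *$\gamma=3$ and $\delta_1>1/3$;*
3. *$\gamma>1$ and $\delta_1=4$.*

*Proof:* Write $u=\operatorname{Re}f$. With $\alpha=2/3$, identity (14) becomes

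$$Q_B[\phi]=\int\Big(\phi'-\big(\tfrac q3+3u\big)\phi\Big)^2dq+8\int\Big(\frac13+\frac{q^2}9-u^2\Big)\phi^2dq. \tag{15}$$

For $\gamma\ge3$, this gives $\lambda(f)\ge\frac43-4\delta_1$. The stability claim follows from Theorem 3.

Case 1 was constructed in the proof of Theorem 4.

For case 2, choose $\delta\in(1/3,\delta_1)$ and set

$$f_0=-\operatorname{sgn}(q)\sqrt{q^2/9+\delta},\qquad\phi(q)=\exp\int_0^q\big(\tfrac y3+3f_0(y)\big)dy .$$

Then $\phi$ has Gaussian decay, and (15) equals $8(\frac13-\delta)\|\phi\|^2<0$. As before, $f=G_\eta*f_0$ is entire with bounded derivatives, and $Q_B[\phi]$ remains negative for small $\eta$. Jensen's inequality gives $f^2\le q^2/9+\eta^2/9+\delta$, so the sector bound holds for small $\eta$.

For case 3, take $f=-2\sin q$. The trial function $\phi=e^{-q^2/2}$ gives

$$\lambda(f)\le3-4e^{-1/4}-e^{-1}<-0.48. \qquad\Box$$

A negative eigenvalue causes actual divergence of the energy.

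**Theorem 6.** *Let $H=0$ in (5), let $\nu<1$, and let $f\in\mathcal W$. Let $\Omega$ be the normalized Schwartz function proportional to $\exp(-\int_0^qW)$.*

1. *Every initial state converges in trace norm to $|\Omega\rangle\langle\Omega|$.*
2. *If $\lambda(f)<0$, then for every regular initial state other than $|\Omega\rangle\langle\Omega|$,*

$$\lim_{t\to\infty}\frac1t\log\langle a^*a\rangle_t=-\lambda(f)>0 .$$

The first part is a qualitative form of the relaxation studied in [10]. We include a proof under our hypotheses.

*Proof:* We begin with the second part. Here $h=0$, so (13) gives $Z(t)\ge e^{-\lambda_It}Z(0)$. The kernel of $L=d/dq+W$ is spanned by $\Omega$. Hence $L\rho_0L^*\neq0$, and $Z(0)>0$ for all sufficiently large $I$. Since $Z$ is bounded by a multiple of $\langle\mathcal N\rangle_t=2\langle a^*a\rangle_t+2$, the lower limit is at least $-\lambda(f)$.

For any $\omega<\lambda(f)$, Lemmas 3 and 4 give $\langle L^*L\rangle_t=O(e^{-\omega t})$. Also, $\langle q^2\rangle_t$ is bounded, because $\mathcal G(q^2)\le C-cq^2$. This gives the matching upper limit.

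For the first part, write the kernel of $\rho_t$ as $\Omega(y)\overline{\Omega(z)}\,\Gamma_t(y,z)$. The master equation becomes

$$\partial_t\Gamma=\tfrac12(\partial_y+\partial_z)^2\Gamma-U(y)\partial_y\Gamma-U(z)\partial_z\Gamma .$$

Let $X_t^y$ solve $dX=-U(X)dt+dw_t$ with $X_0=y$, using the same Brownian motion $w_t$ for all $y$. For a unit initial vector $\Omega u$ with $u\in C_c^\infty$, the backward Kolmogorov equation gives the solution

$$\Gamma_t(y,z)=\mathbb E\big[u(X_t^y)\overline{u(X_t^z)}\big].$$

The derivatives of $X_t^y$ with respect to $y$ have deterministic bounds on finite time intervals. The resulting positive kernel is thus Schwartz, locally uniformly in $t$, and Lemma 1 identifies it with $\rho_t$.

Put $d\mu=|\Omega|^2dq$. The flow preserves order, so

$$\begin{aligned}1-\langle\Omega,\rho_t\Omega\rangle&=\tfrac12\iint\mathbb E|u(X_t^y)-u(X_t^z)|^2\,d\mu(y)\,d\mu(z)\\&\le\|u\|_\infty\|u'\|_\infty\iint|\mathbb EX_t^y-\mathbb EX_t^z|\,d\mu(y)\,d\mu(z).\end{aligned}$$

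The diffusion is reversible with respect to $\mu$, and its Dirichlet form $\frac12\int|\phi'|^2d\mu$ vanishes only on constants. By the spectral theorem, $y\mapsto\mathbb EX_t^y$ converges to a constant in $L^2(\mu)$. The overlap with $\Omega$ therefore tends to one, which implies trace norm convergence. Density, linearity and contractivity extend this to all initial states. $\Box$

The vacuum differs from $\Omega$ whenever $f\not\equiv0$, so the photon number diverges from the vacuum in all three cases of Theorem 5. For example, with $L=q+ip-2\sin q$, its exponential growth rate exceeds $0.48$, although the perturbation is bounded and the state converges.

The last proof also explains this behaviour. It gives

$$\langle L^*L\rangle_t=\int\mathbb E\big|u'(X_t^y)\,\partial_yX_t^y\big|^2d\mu(y).$$

The state converges when noisy trajectories approach each other in the mean. The energy instead involves the second moment of the derivative of their flow, which can grow at the same time.

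## VII. Conclusions

For stable single mode systems and sectors without offset, we have determined exactly when robust mean square stability holds for all finite slope and curvature bounds. For the resonant cavity, the largest such sector is one third as wide as the one allowed by linear or classical analysis. For several modes, a restriction on the slope is necessary whenever the two static gains in Corollary 1 are non-zero. The remaining multimode systems, and the boundary case in Theorem 2, are not settled here.
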